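# MINIMAX VARIANCE ESTIMATION OF SCALE IN SMALL AND LARGE KOLMOGOROV NEIGHBOURHOODS

Claude

*Autonomous unpublished manuscript*

(Abbreviated title: MINIMAX ESTIMATORS OF SCALE)

## ABSTRACT

Let $I_0$ be the least Fisher information for scale in the Kolmogorov neighbourhood of radius $\varepsilon<1/4$ about a symmetric d.f. $G$. We ask whether any scale equivariant estimator has asymptotic variance at most $1/I_0$, uniformly over the whole neighbourhood. Under shape and tail conditions met by the normal, Laplace, logistic and Student's $t_\nu$ ($\nu\ge1$) laws, we construct such estimators for all sufficiently small $\varepsilon$, and for all $\varepsilon$ sufficiently near $1/4$. They are minimax among all scale equivariant estimators, and are also location invariant. We then exhibit a $G$ meeting the same conditions for which, on an interval of intermediate radii, the minimax variance exceeds $1/I_0$.

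*AMS Subject Classifications:* Primary 62G35; Secondary 62C20, 62G30.

*Key Words and Phrases:* Minimax variance, saddlepoint property, robust scale, Kolmogorov neighbourhood, shortest intervals.

## 1. Introduction and Summary.

In the theory of Huber (1964, 1981), one finds a least informative distribution in order to obtain a minimax estimator. For scale, the second step has remained incomplete. Let $\|\cdot\|$ be the supremum norm, and let $F_0$ minimize the Fisher information for scale, $I(F)$, in
$$\mathcal K_\varepsilon(G)=\{F \mid \|F-G\|\le\varepsilon\}.$$
Put $I_0=I(F_0)$. The M-estimator $S_0$ which is efficient at $F_0$ has relative asymptotic variance at most $1/I_0$ at those $F$ with $S_0(F)=1$. This side condition excludes most of the neighbourhood.

Wiens and Wu (1989) constructed $F_0$ for a wide class of $G$, and asked whether the side condition can be dropped. Huber (1981) had found that it can for gross errors neighbourhoods of the normal with $\varepsilon\le.04$. For Kolmogorov neighbourhoods the later findings were negative in every case examined, both for the efficient M-estimator (Wiens and Wu 1990) and for the efficient L-estimator (Wu and Leung 1992). The positive results for location (Huber 1964, Sacks and Ylvisaker 1972, Collins 1983, Wiens 1986) concern symmetric $F$, and so do not transfer to $\log|X|$.

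This leaves open whether the fault lies with those estimators or with the bound $1/I_0$ itself. To decide, we admit every measurable $S_n=S_n(X_1,\dots,X_n)\ge0$ which is *scale equivariant*: $S_n(\sigma x)=\sigma S_n(x)$ for $\sigma>0$.

DEFINITION: The maximum asymptotic variance of $S=\{S_n\}$ is
$$V(S)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{F\in\mathcal K_\varepsilon(G)}\ \inf_{\theta\in\mathbb R}\ \mathbb E_F\min\{n(\log S_n-\theta)^2,M\}.$$

The supremum includes asymmetric and discrete $F$. As in the work cited above, bias is not counted. If $\sqrt n(S_n/S(F)-1)\to N(0,v(F))$, then $\sup_Fv(F)\le V(S)$, with equality when the convergence is uniform.

Our assumptions are most easily stated on the log scale. Put
$$H(y)=2G(e^y)-1,\qquad h=H',\qquad \xi=-h'/h,\qquad J(\psi)=2\psi'-\psi^2 .$$

G1) $G$ is symmetric, with a positive density which strictly decreases on $(0,\infty)$; $\xi$ is continuous and strictly increasing.

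G2) $I(G)<\infty$, $\xi\in C^2(\mathbb R)$, $\xi'>0$ and $\xi(-\infty)=-1$. The function $\tilde\xi(x)=\xi(\log x)$ has an absolutely continuous derivative on $[0,1]$, and $x\tilde\xi''(x)\to0$ as $x\downarrow0$.

J) For some $m$, the derivative $J(\xi)'=2\xi'(\xi''/\xi'-\xi)$ is positive on $(-\infty,m)$ and negative on $(m,\infty)$. Also $J(\xi)(\infty)\le-1$.

R) $\xi''/\xi'$ has finite limits at $\pm\infty$.

We write G) for G1) and G2) together. These are the conditions of Wiens and Wu (1989, Remark 6), with somewhat more regularity. They hold in the following cases.

- For densities proportional to $\exp(-|x|^\ell/\ell)$, $1\le\ell\le2$, we have $\xi''/\xi'=\ell$.
- For Student's $t_\nu$, $\nu\ge1$, the ratio $\xi''/\xi'$ decreases from $2$ to $-2$.
- For the logistic, the ratio has limits $2$ and $1$, and $\xi''/\xi'-1$ has the sign of $1-\xi$.

THEOREM 1. *Assume G), J) and R). There exist $0<\varepsilon_*\le\varepsilon^*<1/4$, depending on $G$, such that*
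$$\min_SV(S)=\frac1{I_0}\qquad\text{for }\varepsilon\in(0,\varepsilon_*)\cup(\varepsilon^*,\tfrac14).$$
*The minimum is over all scale equivariant estimators. It is attained by the location invariant estimators defined by (2.3), with (3.2) for small $\varepsilon$ and (3.8) for large $\varepsilon$.*

THEOREM 2. *There is a $G$ satisfying G), J) and R), and a non-degenerate interval of radii in $(0,1/4)$, for which $\inf_SV(S)>1/I_0$.*

Thus near both ends of the range Huber's bound is the exact minimax variance, and ignorance of the location costs nothing. The upper end is $1/4$ because $I_0\to0$ there. Theorem 2 shows that Theorem 1 cannot be extended to all radii under these hypotheses. We do not evaluate $\varepsilon_*$ and $\varepsilon^*$, and we do not decide the intermediate radii for the normal or the other named laws.

The estimators are L-statistics in the log lengths of shortest intervals, with a quadratic correction. Shortest intervals are a familiar tool; see Grübel (1988), Einmahl and Mason (1992) and, for bias robustness, Martin and Zamar (1993). Section 2 gives general lower and upper bounds on $V(S)$. Theorem 1 is proved in Section 3, and Theorem 2 in Section 4.

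## 2. General Theory.

We assume G1) throughout this section. If $F\in\mathcal K_\varepsilon(G)$, then the d.f. $P$ of $\log|X|$ on $[-\infty,\infty)$ satisfies $\|P-H\|\le2\varepsilon$. For symmetric $F$ the converse holds, and $I(F)$ is the information for location of $P$. The variational definition of $I$ (Wiens and Wu 1989; see also Ruckdeschel and Rieder 2010) gives, for any $F$,
$$I(F)\ge\int J(\psi)\,dP \tag{2.1}$$
whenever $\psi$ is Lipschitz and $\psi'$ has compact support.

We take $F_0$ symmetric, and write $P_0$, $p_0$ and $\psi=-p_0'/p_0$ for its d.f., density and score on the log scale. Then $I_0=\int\psi^2dP_0=\int\psi'dP_0$. Variance under $P_0$ is denoted by $\operatorname{Var}_0$.

The lower bound integrates a Cramér–Rao inequality for an angle along a path, whose length is measured as in Rao (1945).

LEMMA 3. *Let $P^t$, $0\le t\le\Delta$, have densities $p^t$, with $t\mapsto\sqrt{p^t}$ continuously differentiable in $L^2$ and with Fisher information $i(t)$. Suppose that $P^\Delta(y)=P^0(y-\Delta)$, and that each $P^t$ has a translate within $2\varepsilon$ of $H$. Then every scale equivariant $S$ satisfies*
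$$V(S)\ge\bar v^{-2},\qquad \bar v=\frac1\Delta\int_0^\Delta\sqrt{i(t)}\,dt .$$
*In particular, $P^t=P_0(\cdot-t)$ gives $V(S)\ge1/I_0$.*

PROOF: Let $\mathbb E_t$ refer to the symmetric law for which $\log|X|\sim P^t$. Replacing $S_n$ by $|X_1|$ where $S_n=0$ does not increase the loss, so we may take $T_n=\log S_n$ finite. Fix $n$ and $\omega>0$, and put
$$R=\sup_t\inf_\theta\mathbb E_t\min\{n(T_n-\theta)^2,4/\omega^2\}.$$
By equivariance, $R$ is at most the corresponding supremum over $\mathcal K_\varepsilon(G)$. We claim that
$$R\ge\frac2{\omega^2}\Big\{1-(1+\omega^2/\bar v^2)^{-1/2}\Big\}. \tag{2.2}$$
The lemma then follows on letting $\omega\to0$.

We may assume that $r:=1-\omega^2R/2>0$. For $0\le s\le\omega$ put $\varphi(s,t)=\mathbb E_t\exp(\mathrm i s\sqrt n\,T_n)$. Since $1-\cos sx\le\frac12\omega^2\min(x^2,4/\omega^2)$, we have $|\varphi|\ge r$. Hence $\varphi$ has a continuous argument $\alpha(s,t)$ with $\alpha(0,t)=0$. Equivariance and continuity in $s$ give
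$$\alpha(\omega,\Delta)-\alpha(\omega,0)=\omega\sqrt n\,\Delta .$$
Let $\Lambda_t$ be the score of the sample. At $s=\omega$ we have $\mathbb E_t\cos(\omega\sqrt n\,T_n-\alpha)=|\varphi|$, so that
$$|\partial_t\alpha|=\frac{|\mathbb E_t[\Lambda_t\sin(\omega\sqrt n\,T_n-\alpha)]|}{|\varphi|}\le\sqrt{n\,i(t)}\ \frac{\sqrt{1-|\varphi|^2}}{|\varphi|}.$$
Integration over $t$ yields $\omega\le\bar v\sqrt{r^{-2}-1}$, which is (2.2). □

Our estimators use the concentration function
$$P_F(y)=\sup_\mu F\big([\mu-e^y,\mu+e^y]\big).$$
By G1), $P_G=H$. Thus $\|P_F-H\|\le2\|F-G\|$.

For any d.f. $P$ put $q=P^{-1}\circ P_0$ and $z(y)=z_P(y)=q(y)-y$. Let $K$ be a compact interval on which $2\varepsilon<P_0<1-2\varepsilon$, and on which $p_0$ is continuous and positive. Let $T$ be a functional of $z|_K$ with $T(z+t)=T(z)+t$ for constants $t$. Define
$$S(F)=\exp T(z_{P_F}),\qquad S_n=S(F_n), \tag{2.3}$$
where $F_n$ is the empirical d.f. We put $S(F)=0$ if $z$ is not finite on $K$. Then $S_n$ is scale equivariant and location invariant.

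Call $P:\mathbb R\to(0,1)$ *regular* if it and its inverse are locally Lipschitz. Let $\mathcal P_\eta$ be the set of regular d.f.s with $\|P-H\|\le2\varepsilon+\eta$. For small $\eta>0$, $z$ is bounded on $K$, uniformly over all d.f.s within this distance of $H$.

LEMMA 4. *Suppose that $T$ is continuous under bounded a.e. convergence. Suppose also that, for some $\eta_0>0$, there are uniformly bounded probability densities $w=w_P$ on $K$, $P\in\mathcal P_{\eta_0}$, with the following properties.*

(i) *Along any path in $\mathcal P_{\eta_0}$ for which $z_s(y)$ is Lipschitz in $(s,y)$, $T(z_s)$ is Lipschitz in $s$, with derivative $\int w\,\partial_sz\,dy$ a.e.*

(ii) *With $\Psi(y)=\int_{-\infty}^y(w/p_0)\,dq$,*
$$\lim_{\eta\downarrow0}\ \sup_{\mathcal P_\eta}\ I_0\operatorname{Var}_0\Psi\le1 .$$

*Then the estimator (2.3) has $V(S)=1/I_0$.*

PROOF: By Lemma 3 only the upper bound is needed.

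*Step 1.* Call $F$ smooth if its density is bounded, and is bounded away from zero on compact sets. Consider a segment $F^s=F+s\nu$, $0\le s\le1$, joining two smooth members of a slightly enlarged neighbourhood.

For $y$ in a compact set, the intervals attaining $P_{F^s}(y)$ stay in a compact set. It follows that $P_{F^s}$ is regular and that $(s,y)\mapsto(s,q_s(y))$ is locally bi-Lipschitz. Let $A_y$ be the leftmost interval attaining $P_{F^s}(q_s(y))$, so that $F^s(A_y)=P_0(y)$. Wherever $\partial_sP_{F^s}$ exists at the point $q_s(y)$, it equals $\nu(A_y)$. Differentiating $P_{F^s}(q_s(y))=P_0(y)$ therefore gives $\partial_sz=-\nu(A_y)q_s'/p_0$ a.e. By (i),
$$\frac d{ds}\log S(F^s)=-\int\nu(A_y)\,d\Psi(y)=-\int\Xi\,d\nu,\qquad \Xi(x)=\int1_{A_y}(x)\,d\Psi(y). \tag{2.4}$$

The intervals $A_y$ need not be nested. However, $d\Psi\ge0$, and so
$$\begin{aligned}\operatorname{Var}_{F^s}\Xi&=\iint\{F^s(A_y\cap A_{y'})-P_0(y)P_0(y')\}\,d\Psi(y)\,d\Psi(y')\\&\le\iint\{P_0(y\wedge y')-P_0(y)P_0(y')\}\,d\Psi(y)\,d\Psi(y')=\operatorname{Var}_0\Psi .\end{aligned}$$
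Consequently
$$\Big|\frac d{ds}\log S(F^s)\Big|^2\le\operatorname{Var}_0\Psi\cdot\int\Big(\frac{d\nu}{dF^s}\Big)^2dF^s. \tag{2.5}$$

Since $\int d\Psi$ is uniformly bounded, (2.4) also shows that $\log S$ is Lipschitz in $\|\cdot\|$ on smooth d.f.s. Weak convergence of $F$ implies convergence of $P_F$ at its continuity points, so $S$ is weakly continuous. Convolution with narrow normal laws now extends the Lipschitz bound to all d.f.s in a slightly enlarged neighbourhood.

*Step 2.* Fix an integer $k$ and a number $v>1/I_0$. For a probability vector $u\in\mathbb R^k$, let $\Gamma_u$ be the d.f. with density $ku_j$ on $((j-1)/k,j/k)$. Put $\phi_F(u)=\log S(\Gamma_u\circ F)$, and let $u^0$ be the uniform vector.

On the segment from $u$ to $u'$, the integral in (2.5) equals
$$\sum_j\frac{(u_j'-u_j)^2}{(1-s)u_j+su_j'} .$$
By (ii), $\phi_F$ therefore has Euclidean Lipschitz constant at most $\sqrt{kv}$ on a neighbourhood of $u^0$ which does not depend on $F$. This holds first for smooth $F$ in a slightly enlarged neighbourhood, and then by convolution for all $F\in\mathcal K_\varepsilon(G)$. Extend $\phi_F$ from this neighbourhood of $u^0$ to $\mathbb R^k$, keeping the constant.

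Write $F_n=U_n\circ F$, where $U_n$ is a uniform empirical d.f., with cell frequencies $\hat u$. Then $\sqrt n(\hat u-u^0)$ converges to a normal vector with covariance at most $k^{-1}$ times the identity. Under this limit law, the Gaussian Poincaré inequality shows that each function $x\mapsto\sqrt n\,\phi_F(u^0+x/\sqrt n)$ has variance at most $v$. Weak convergence is uniform over functions with a common bound and Lipschitz constant. Hence, for each $M$,
$$\limsup_n\ \sup_F\ \inf_\theta\ \mathbb E\min\{n(\phi_F(\hat u)-\theta)^2,M\}\le v .$$

Finally, with probability tending to one, Step 1 gives for all $F$
$$\sqrt n\,|\log S_n-\phi_F(\hat u)|\le C\sqrt n\,\|U_n-\Gamma_{\hat u}\| .$$
By asymptotic equicontinuity of the uniform empirical process, the right side tends to zero in probability as first $n\to\infty$ and then $k\to\infty$. Thus $V(S)\le v$. □

To verify (ii), put $D=\int w\,dz$. Integration by parts gives $\int\psi\Psi\,dP_0=\int w\,dq=1+D$. In particular $D\ge-1$. Projecting $\Psi$ on $\psi$, we obtain
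$$I_0\operatorname{Var}_0\Psi=(1+D)^2+I_0\min_t\operatorname{Var}_0(\Psi-t\psi). \tag{2.6}$$
The quadratic corrections below make $D$ negative enough to offset the last term.

## 3. Two Classes of Minimax Estimators.

In this section $\tau$ denotes a non-negative quantity which, for fixed $\varepsilon$, tends to zero as $\eta\downarrow0$, uniformly over $\mathcal P_\eta$. We always take $\eta\le\eta_0$, with $\eta_0=\eta_0(\varepsilon)$ as small as required.

**Small $\varepsilon$:** Assume G), J) and R). On the log scale, Theorem 5 of Wiens and Wu (1989), together with their (3.4), states the following. For small $\varepsilon$ there are $a<b\le m\le c<d$ such that:

- $P_0=H+2\varepsilon$ on $[a,b]$, and $P_0=H-2\varepsilon$ on $[c,d]$.
- $\psi$ is continuous and equals $\xi$ on these two intervals. It is constant on $(-\infty,a]$ and on $[d,\infty)$, and $J(\psi)$ is a constant $\delta^2$ on $(b,c)$.
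- The measure $dJ(\psi)$, including its atoms, is non-negative on $[a,b]$ and non-positive on $[c,d]$.

The efficient L-estimator has the weight $w_0=\psi'p_0/I_0$. This is a probability density on $K=[a,d]$, and
$$dw_0=p_0\,dJ(\psi)/(2I_0). \tag{3.1}$$

Fix a $C^1$ probability density $\gamma$ supported in $[m+1,m+2]$. For $0<r<1/2$, let $\rho$ be the continuous function with slope $1/r$ where $|y-m|<r$, slope $-1/r$ where $r<|y-m|<2r$, and value zero where $|y-m|\ge2r$. Then $|\rho|\le1$. Define
$$T(z)=\int w_0z\,dy+\int\rho\,(z-\vartheta)^2dy,\qquad\vartheta=\int\gamma z\,dy. \tag{3.2}$$

THEOREM 5. *(Small $\varepsilon$) Under G), J) and R), there exist $r$ and $\varepsilon_*>0$ such that the estimator given by (2.3) and (3.2) has $V(S)=1/I_0$ for $0<\varepsilon<\varepsilon_*$.*

PROOF: Constants $C$ do not depend on $r$, $\varepsilon$ or $P$, while constants $C_r$ may depend on $r$. The symbol $o(\cdot)$ refers to $\varepsilon\to0$ with $r$ fixed, uniformly over $\mathcal P_{\eta_0}$. Put $U=(m-r,m+r)$.

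*Step 1: preliminary bounds.* The densities $p_0$ are log-concave and converge weakly to $h$. They therefore converge pointwise (Cule and Samworth 2010), and by concavity $\psi\to\xi$ locally uniformly. If $J(\psi)$ were constant on a fixed interval along a sequence $\varepsilon\to0$, then $J(\xi)$ would be constant there, contrary to J). Hence
$$a\to-\infty,\qquad b,c\to m,\qquad d\to\infty .$$

By Rolle's theorem $\psi'=\xi'$ somewhere in $(b,c)$, so $\delta$ is bounded. Thus $\psi'$ and $\psi''=\psi\psi'$ are bounded on $(b,c)$. Also $I_0$ is bounded away from $0$ and $\infty$. By (3.1), $w_0$ is largest on $(b,c)$, and so it is bounded away from zero on each fixed compact set.

By R), $|\xi''|\le C\xi'$. At an end of the line where $\xi$ is bounded, $\xi'$ is integrable and tends to zero. So the limit of $\xi''/\xi'$ is non-negative at $-\infty$, and is non-positive at $+\infty$ if $\xi(\infty)<\infty$. Moreover $\xi(\infty)>0$, and integration gives $\xi'\le C(1+\xi)$. With J), these facts yield
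$$(1+|\xi|)\xi'\le C_r|J(\xi)'|\quad\text{off }U,\qquad\xi'/\xi^2\to0\quad\text{at }\pm\infty .$$
The atoms of $dJ(\psi)$ are those of $2\,d\psi'$. Thus, by (3.1),
$$(1+|\xi|)\psi'p_0\,dy+p_0|d\psi'|\le C_r|dw_0|\quad\text{off }U. \tag{3.3}$$

On every fixed compact set, $\sup|z|=o(1)$. There is also a fixed $R_0$ such that
$$P_0(1-P_0)\le p_0/|\xi|,\qquad|z|\le3/|\xi|\qquad\text{on }K\cap\{|y|\ge R_0\}. \tag{3.4}$$
To see this in the right tail, note that monotonicity of $\psi$ gives $2\varepsilon\le1-P_0\le h/\xi$. If $\eta=0$, then $H(y)-4\varepsilon\le H(q(y))\le H(y)$, and $h$ decreases on $[q(y),y]$. Hence $|z|\le4\varepsilon/h\le2/\xi$. A positive $\eta$ adds only $\tau$. The left tail is treated in the same way.

*Step 2: the term $D$.* Put $v=z-\vartheta$ and $\lambda=2\int\rho v\,dy$. The functional (3.2) has the continuity required in Lemma 4, and satisfies (i) with
$$w=w_0+2\rho v-\lambda\gamma .$$
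This integrates to one, and by Step 1 it is non-negative for small $\varepsilon$. Define
$$B=\int|z|\,|dw_0|,\qquad Z=\int_Uz^2dy .$$
Up to an error $\tau$, we have $z\ge0$ on $[a,b]$ and $z\le0$ on $[c,d]$. Hence $\int z\,dw_0\ge B-\tau$.

On a fixed compact set disjoint from $U$, (3.3) gives $\int|z|\,dy=O(B)$, and therefore $\int z^2dy=o(B)$. In particular $\vartheta^2=o(B)$ and $\lambda\int\gamma'z\,dy=o(B)$. Integration by parts now yields
$$D=-\int z\,dw_0-\int\rho'v^2dy+\lambda\int\gamma'z\,dy\le-B-\frac Z{2r}+o(B)+\tau. \tag{3.5}$$

*Step 3: the last term in (2.6).* Up to an additive constant,
$$\Psi-\frac\psi{I_0}=\frac{\psi'z}{I_0}-\frac1{I_0}\int_{-\infty}^yz\,d\psi'+\int_{-\infty}^y\frac{2\rho v-\lambda\gamma}{p_0}\,dq. \tag{3.6}$$
We show that each of the three terms has variance at most $CZ+o(B)$.

For the first, $\int_U(\psi'z)^2dP_0\le CZ$. By (3.3), the integral off $U$ is at most
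$$C_rB\,\sup_K\frac{\xi'|z|}{1+|\xi|}.$$
This supremum is $o(1)$, because $z=o(1)$ on compact sets and (3.4) gives the bound $3\xi'/\xi^2$ in the tails.

For the second, the absolutely continuous part of $d\psi'$ contributes at most $C\sqrt Z$ to $\int_U|z||d\psi'|$. The contribution of the atoms at $b$ and $c$ is both $O(B)$ and $o(1)$, so its square is $o(B)$. By the Minkowski and Cauchy–Schwarz inequalities and (3.3), the part off $U$ has variance at most
$$\Big(\int_{U^c}|z|\sqrt{P_0(1-P_0)}\,|d\psi'|\Big)^2\le C_rB\int_{U^c}|z|\,\frac{P_0(1-P_0)}{p_0}\,|d\psi'| .$$
For fixed $R\ge R_0$, the last integral over $|y|\le R$ is $o(1)$. By (3.4), over $|y|>R$ it is at most
$$C\int_{|y|>R}\frac{\xi'}{\xi^2}\,dy+C\sup_{|y|>R}\frac{\xi'}{\xi^2},$$
the supremum accounting for the atoms at $a$ and $d$. This tends to zero as $R\to\infty$. So the part off $U$ has variance $o(B)$.

For the third, use $dq=dy+dv$ and
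$$\int_{-\infty}^y\frac{2\rho v}{p_0}\,dv=\frac{\rho v^2}{p_0}-\int_{-\infty}^y\Big(\frac\rho{p_0}\Big)'v^2\,dy .$$
Here $v=o(1)$ on the support of $\rho$, and $\int(\gamma/p_0)\,dq\le C$. The variance is therefore at most
$$(C+o(1))\int_{|y-m|<2r}v^2dy\le CZ+o(B).$$

*Step 4.* We have shown that
$$W:=I_0\operatorname{Var}_0(\Psi-\psi/I_0)\le C_1Z+o(B),$$
with $C_1$ independent of $r$. Choose $r$ with $1/(2r)\ge C_1$, and then take $\varepsilon$ small. By (3.5), $D+W\le\tau$. Thus $-1\le D\le\tau$, and (2.6) gives
$$I_0\operatorname{Var}_0\Psi\le1+(D+W)+D(1+D)\le1+O(\tau).$$
Lemma 4 applies. □

**Large $\varepsilon$:** Here only G1) is needed. Put $\kappa=1-4\varepsilon$; asymptotic notation now refers to $\kappa\downarrow0$.

A *three-piece density* on $[a,d]$ is a positive $C^1$ density which has the form $A\cos^2(\delta(y-y_0)/2)$ on $[a,d]$ and is exponential on each side of it. This is the log scale version of the large $\varepsilon$ solution of Wiens and Wu (1989); compare Sacks and Ylvisaker (1972). We need its asymptotic behaviour, and so give a direct construction.

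LEMMA 6. *Under G1), for small $\kappa$, information is minimized by a three-piece density $p_0$ with*
$$P_0(a)=H(a)+2\varepsilon,\qquad P_0(d)=H(d)-2\varepsilon .$$
*The length $L=d-a$ tends to infinity and is $O(\log(1/\kappa))$. Further, $\|\psi\|=O(\kappa/L)$, $p_0\asymp\kappa/L$ on $K=[a-\frac1{10},d]$, and*
$$P_0(a+t)-2\varepsilon\ge H(a+t-3t^2),\qquad|t|\le\tfrac1{10}. \tag{3.7}$$

PROOF: Put $\phi_1=\delta(y_0-a)/2$, $\phi_2=\delta(d-y_0)/2$ and $\lambda=A/\delta$. The two tails and the middle piece have masses
$$\lambda\frac{\cos^3\phi_j}{\sin\phi_j}\quad(j=1,2),\qquad\mu=\lambda\sum_j(\phi_j+\sin\phi_j\cos\phi_j).$$
For prescribed tail masses, each $\phi_j\in(0,\pi/2)$ increases with $\lambda$, and $\mu$ increases from $0$ to $\infty$. So $a$, $d$ and the three masses determine the density, continuously. If the tail masses are near $1/2$ and $\mu\to0$, then $\phi_j\to0$. In that case $p_0\sim\mu/L$ on $[a,d]$, and $\|\psi\|=O(\mu/L)$.

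Given $(s_1,s_2)\in[\kappa^2,c_0\kappa]^2$, choose $a<d$ on opposite sides of the mode of $h$ with $h(a)=s_1$ and $h(d)=s_2$. By log-concavity,
$$L\to\infty,\qquad L=O(\log(1/\kappa)),\qquad H(a)+1-H(d)\le C(s_1+s_2).$$
Prescribe the tail masses $H(a)+2\varepsilon$ and $1-H(d)+2\varepsilon$. If $c_0$ is small, then $\kappa/2\le\mu\le\kappa$. Thus $(s_1,s_2)\mapsto(p_0(a),p_0(d))$ maps the square continuously into itself, and has a fixed point.

At the fixed point, $\log(h/p_0)$ vanishes at $a$ and $d$. It is positive on a fixed interval about the mode of $h$. Its derivative $\psi-\xi$ is positive to the left of that interval and negative to the right. Hence $p_0\le h$ on $[a,d]$ and $p_0\ge h$ elsewhere, which gives $\|P_0-H\|=2\varepsilon$.

Now $J(\psi)$ is a step function which rises at $a$ and falls at $d$. So $\int J(\psi)\,dP\ge\int J(\psi)\,dP_0$ whenever $\|P-H\|\le2\varepsilon$. By (2.1), information is minimized.

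On $[a-1,a+1]$ we have $|\xi|\le1$ and $|\psi|\le1$. Put $s=t-3t^2$. For $|t|\le1/10$,
$$\int_a^{a+t}p_0\ge h(a)(t-t^2)\ge h(a)(s+s^2)\ge\int_a^{a+s}h ,$$
which is (3.7). □

Put $\rho(y)=\kappa(y-a)$, and define
$$T(z)=\max_{|\ell|\le1/10}\ \min_{\vartheta\in\mathbb R}\Big\{\vartheta+\frac1L\int_{a+\ell}^d\big[(z-\vartheta)+\rho\,(z-\vartheta)^2\big]dy\Big\}. \tag{3.8}$$
This is again a corrected L-statistic, whose lower trimming point is now chosen by the data.

THEOREM 7. *(Large $\varepsilon$) Under G1), there exists $\varepsilon^*<1/4$ such that the estimator given by (2.3) and (3.8) has $V(S)=1/I_0$ for $\varepsilon^*<\varepsilon<1/4$.*

PROOF: Note that $\kappa L^3\to0$. By Lemma 6, $2\varepsilon<P_0<1-2\varepsilon$ on $K$, and every $P\in\mathcal P_\eta$ satisfies
$$z(d)\le\tau,\qquad z(a+t)\ge-3t^2-\tau\quad(|t|\le\tfrac1{10}). \tag{3.9}$$
Since $q$ is increasing, $|z|\le L+1$ on $K$.

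*Step 1: the weight.* The expression in braces in (3.8) is a strictly convex quadratic in $\vartheta$. Its minimizer $\vartheta_\ell$ solves
$$\ell=2\int_{a+\ell}^d\rho\,(z-\vartheta_\ell)\,dy. \tag{3.10}$$
It follows that
$$u(\ell):=z(a+\ell)-\vartheta_\ell=\frac{\ell}{\kappa(L^2-\ell^2)}+O(L).$$
The derivative of the minimum with respect to $\ell$ is $-u(1+\kappa\ell u)/L$. Here $\kappa\ell u=o(1)$, and $u$ has the sign of $\ell$ at $\ell=\pm1/10$. Also $u$ is strictly increasing, since $z'\ge-1$ and
$$\vartheta_\ell'=-\frac{1+2\kappa\ell u}{\kappa(L^2-\ell^2)}<-1 .$$
So the maximum in (3.8) is attained at the unique zero $\ell$ of $u$.

Put $v=z-z(a+\ell)$ on $[a+\ell,d]$, and $v=0$ elsewhere. The functional $T$ has the continuity required in Lemma 4. Differentiating with the optimal $\ell$ and $\vartheta$ held fixed gives (i), with
$$w=L^{-1}(1+2\rho v)\,1_{[a+\ell,d]} .$$
This is a probability density, by (3.10) and because $|\rho v|=O(\kappa L^2)$.

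*Step 2: the term $D$.* Put $Z=\int v^2dy$. By (3.10), $\ell^2\le2\kappa^2L^3Z$. By (3.9), $v(d)\le3\ell^2+2\tau$. Since $0<1+\kappa Lv(d)<2$,
$$LD=v(d)\{1+\kappa Lv(d)\}-\kappa Z\le6\ell^2+4\tau-\kappa Z\le-\tfrac12\kappa Z+4\tau. \tag{3.11}$$

*Step 3: the last term in (2.6).* On $[a,d]$ the product $\psi'p_0$ is constant, and so equals $I_0/L$. With $t=(1+D)/I_0$ we thus have $d(\Psi-t\psi)=dN/p_0$ on $K$, where
$$N(y)=\int_{-\infty}^yw\,dq-(1+D)\frac{(y-a)_+}L .$$
The function $N$ vanishes at both ends of $K$. For $y\in[a+\ell,d]$,
$$L\int_{-\infty}^yw\,dq=y-a-\ell+v+\rho v^2+\int_{a+\ell}^y(2\rho v-\kappa v^2)\,dy .$$
Hence, throughout $K$,
$$L|N|\le|\ell|+2|v|+C\kappa L\int|v|\,dy+L|D| ,$$
and therefore $\int_KN^2dy\le C(Z/L^2+LD^2)$.

Integration by parts gives $\int^ydN/p_0=N/p_0-\int^y(N\psi/p_0)\,dy$. By Lemma 6, $\int_K(\psi^2/p_0)\,dy=O(\kappa)$ and $I_0=O(\kappa^2/L^2)$. The Cauchy–Schwarz inequality now yields
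$$I_0\operatorname{Var}_0(\Psi-t\psi)\le CI_0\int_K\frac{N^2}{p_0}\,dy\le C\frac{\kappa Z}{L^3}+C\kappa D^2 .$$

By (3.11), $-1\le D\le4\tau$, and the right side above is at most $C(L^{-2}+\kappa)|D|+O(\tau)$. Also $(1+D)^2\le1-|D|+O(\tau)$. For small $\kappa$, (2.6) therefore gives $I_0\operatorname{Var}_0\Psi\le1+O(\tau)$, and Lemma 4 applies. □

Theorem 1 follows from Lemma 3 and Theorems 5 and 7.

REMARK 1: Both functionals have $S(F_0)=1$. By Step 1 of Lemma 4, $\log S_n-\log S(F)=O_p(n^{-1/2})$ uniformly over $\mathcal K_\varepsilon(G)$.

REMARK 2: If the centre is known, $P_F$ may be replaced by the d.f. $P$ of $\log|X|$, with the same proofs. The derivative (2.4) is then an integral against the kernel $(w/p_0)\circ q^{-1}$, which is continuous in $L^1$ at each regular $P$. So $\log S$ is Fréchet differentiable there, and
$$\sqrt n\,(S_n/S(F)-1)\to N(0,v(F)),\qquad v(F)=\operatorname{Var}_0\Psi\le v(F_0)=1/I_0 .$$
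For the radii of Theorem 1, this is the classical saddlepoint inequality without a side condition on $S(F)$.

REMARK 3: For $G(x)=1-e^{-x}$, use half-lines $(-\infty,e^y]$ in place of intervals, and $\varepsilon$ in place of $2\varepsilon$. The function $H$ is then that of the Laplace law. The same proofs give scale equivariant minimax estimators for all sufficiently small $\varepsilon$, and for all $\varepsilon<1/2$ sufficiently near $1/2$.

## 4. Failure of the Bound at Intermediate Radii.

We prove Theorem 2 by finding a path, as in Lemma 3, whose mean speed $\bar v$ is less than $\sqrt{I_0}$. We first do this for the limiting centre $\bar H$ with density
$$\bar h(y)=\pi^{-1}\cos^2(y/2),\qquad|y|<\pi .$$

PROOF OF THEOREM 2: *Step 1: the least informative density.* For $b<\pi$ and $\delta\le1$, take the even function of three-piece form on $[-b,b]$ which equals $\bar h$ at $\pm b$. With $\phi=\delta b/2$, its integral is
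$$\frac{2\bar h(b)}{\delta\cos^2\phi}\,(\phi+\cot\phi).$$
This exceeds $1$ when $\delta=1$. For fixed $\delta<1$ it tends to $0$ as $b\uparrow\pi$. We may therefore choose $\delta=\delta(b)<1$, tending to $1$, which makes the integral equal to $1$.

Denote the resulting density, d.f., score and information by $p_*$, $P_*$, $\psi_*$ and $I_*$. As $b\uparrow\pi$, we have $p_*\to\bar h$ and $\psi_*\to\tan(y/2)$ locally uniformly on $(-\pi,\pi)$, and $I_*=p_*(0)\delta^2b\to1$.

Since $\psi_*<\tan(y/2)$ on $(0,\pi)$, we have $p_*<\bar h$ on $(-b,b)$ and $p_*\ge\bar h$ elsewhere. Thus $P_*-\bar H$ has its maximum $e_*>0$ at $-b$ and its minimum $-e_*$ at $b$, and lies strictly between these values on $(-b,b)$. Also $e_*\to0$ as $b\uparrow\pi$. The step function $J(\psi_*)$ rises at $-b$ and falls at $b$, so for $s\ge0$
$$\|P-\bar H\|\le e_*+s\quad\Longrightarrow\quad\int J(\psi_*)\,dP\ge I_*-C_bs. \tag{4.1}$$

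*Step 2: a shorter path.* Let $\zeta$ be a complex $C^1$ function with compact support in $(-b,b)$ and with $\int\zeta\,dP_*=0$. Put
$$v(y,t)=\operatorname{Re}\{e^{\mathrm i\omega t}\zeta(y)\},\qquad p^t(y)=p_*(y-t)\{1+\beta v(y-t,t)\},\qquad\Delta=2\pi/\omega .$$
For small $\beta$ these are densities. They satisfy $P^\Delta=P^0(\cdot-\Delta)$, and by the strict inequalities in Step 1, $\|P^t(\cdot+t)-\bar H\|\le e_*$. Their Fisher information is
$$i(t)=\int\Big\{(1+\beta v)\psi_*^2+2\beta\psi_*(v_t-v_y)+\beta^2\frac{(v_t-v_y)^2}{1+\beta v}\Big\}dP_* .$$
Integration by parts gives
$$\int(\psi_*^2v-2\psi_*v_y)\,dP_*=\int J(\psi_*)v\,dP_*=\delta^2\int v\,dP_*=0 .$$
Hence
$$i(t)=I_*+2\beta\int\psi_*v_t\,dP_*+\beta^2\int(v_t-v_y)^2dP_*+O(\beta^3).$$
Expanding the square root and averaging over a period, we obtain
$$\bar v=\sqrt{I_*}+\frac{\beta^2Q(\zeta)}{4\sqrt{I_*}}+O(\beta^3),\qquad Q(\zeta)=\int|\mathrm i\omega\zeta-\zeta'|^2dP_*-\frac{\omega^2}{I_*}\Big|\int\psi_*\zeta\,dP_*\Big|^2 .$$

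Let $\bar Q$ be the same form with $(\bar H,\tan(y/2),1)$ in place of $(P_*,\psi_*,I_*)$. Take $\omega=3/2$ and $\zeta_0=e^{\mathrm i\omega y}-k$, where $k=\int e^{\mathrm i\omega y}d\bar H=8/(15\pi)$. Then $\mathrm i\omega\zeta_0-\zeta_0'=-\mathrm i\omega k$, and $\int\tan(y/2)\zeta_0\,d\bar H=\int\zeta_0'\,d\bar H=\mathrm i\omega k$. Therefore
$$\bar Q(\zeta_0)=\omega^2k^2(1-\omega^2)<0 .$$

Multiply $\zeta_0$ by a smooth cutoff which vanishes near $\pm\pi$, equals one at distance more than $s$ from these points, and has slope $O(1/s)$. Since $\bar h$ vanishes quadratically at $\pm\pi$, this changes $\bar Q(\zeta_0)$ and $\int\zeta_0\,d\bar H$ by $O(s)$. Fix a small $s$, and then take $b$ near $\pi$. After subtracting a small multiple of a fixed bump function, we have an admissible $\zeta$ with $Q(\zeta)<0$. We may thus fix $b$, $\zeta$ and $\beta$ so that
$$\bar v^2<I_*,\qquad e_*<1/4. \tag{4.2}$$

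*Step 3: a centre satisfying the assumptions.* For $0<\lambda<1$ define $G_\lambda$, and the corresponding $H_\lambda$, through the log scale score
$$2\xi'=(\lambda^2+\xi^2)(1-\xi^2),\qquad\xi(0)=0 .$$
Then $\xi$ increases from $-1$ to $1$, and
$$J(\xi)=\lambda^2-\lambda^2\xi^2-\xi^4,\qquad\xi''/\xi'=\xi(1-\lambda^2-2\xi^2).$$
These give G1), J) with $m=0$, and R). As $y\to-\infty$ we have $1+\xi\asymp e^{(1+\lambda^2)y}$. Hence $\tilde\xi''(x)=O(x^{\lambda^2-1})$, and G2) holds too.

The score of $H_\lambda(\cdot/\lambda)$ is $\hat\xi(y)=\xi(y/\lambda)/\lambda$, which solves
$$2\hat\xi'=(1+\hat\xi^2)(1-\lambda^2\hat\xi^2),\qquad\hat\xi(0)=0 .$$
As $\lambda\to0$, it converges to $\tan(y/2)$ locally uniformly on $(-\pi,\pi)$. By log-concavity, the mass beyond any $y>0$ is at most the density at $y$ divided by $\hat\xi(y)$. It follows that
$$0<e_\lambda:=\|H_\lambda(\cdot/\lambda)-\bar H\|\to0 .$$

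Now let $e_*+e_\lambda\le2\varepsilon\le e_*+2e_\lambda$. The path $t\mapsto P^{\lambda t}(\lambda\,\cdot)$ satisfies the hypotheses of Lemma 3 for $\mathcal K_\varepsilon(G_\lambda)$, with mean speed $\lambda\bar v$. Therefore
$$\inf_SV(S)\ge(\lambda\bar v)^{-2}.$$
On the other hand, (2.1) applied to $\lambda\psi_*(\lambda y)$, together with (4.1), gives
$$I_0\ge\lambda^2(I_*-3C_be_\lambda).$$
By (4.2), for small $\lambda$ we have $\varepsilon<1/4$ and $I_0>\lambda^2\bar v^2$. Thus $\inf_SV(S)>1/I_0$ throughout this interval of radii. □

REMARK 4: Theorem 1 also applies to $G_\lambda$. As $\varepsilon$ increases, Huber's bound for this one centre is attained, later cannot be attained, and finally is attained again.
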